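# Conditioning at almost every tilt in convex multiobjective optimization: sharp exponents and the threshold of five objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Alexandrov's theorem, the minimizer of a tilted convex function is pointwise Lipschitz at almost every tilt. We determine what remains of this fact for $m$ continuous convex objectives on a compact convex subset of $\mathbb R^n$, all receiving the same tilt. Neither smoothness nor strict convexity is assumed. At almost every tilt the weakly efficient set is stable under *arbitrary* convex perturbations of the objectives. It is Hölder stable with every exponent below $1/2$, $1/3$, $1/7$ for $m=2,3,4$ respectively, and it varies continuously for $m=5$. These results are optimal, even for $C^{1,1}$ objectives and tilt perturbations. If $m\ge6$ and $n\ge7$, and only in that case, the solution map can be discontinuous at almost every tilt in a ball.

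**Key words.** Condition number; tilt perturbation; Alexandrov theorem; Sard theorem; multiobjective optimization.

**Mathematics subject classification.** 49K40, 90C31, 90C29.

## 1 Introduction

A theory of conditioning should say how the solutions of a problem react to errors in the data, how far a problem is from an ill-conditioned one, and how common ill-conditioned problems are [6]. In scalar convex optimization the last question has a classical answer. The solution map of the tilted problem $\min\,(f(x)-\langle p,x\rangle)$ is the subdifferential of the conjugate of $f$. By the theorems of Alexandrov and Mignot it is differentiable at almost every $p$ (see [17, Chapter 13], and [7] for a related genericity result).

Bianchi, Miglierina, Molho and Pini [4] extended Zolezzi's condition number [22] to convex multiobjective problems. They give all objectives the same tilt $p$ and measure the Lipschitz behaviour of the weakly efficient set $WE_f(p)$. Their sufficient condition for well-conditioning is strong convexity, through [12]. Their distance theorems require all objectives to be perturbed by the same function, and they leave open the effect of general perturbations. We ask whether a typical tilt makes an *arbitrary* convex problem stable under *general* perturbations, and at what rate.

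The scalar theorem does not settle this. A weakly efficient set is assembled from uncountably many scalar problems, each with its own exceptional tilts. The available results are of other kinds. Continuity and well-posedness are known to be generic in a topological sense in spaces of objectives [20, 18]. For semialgebraic data, Lipschitz behaviour at almost every tilt follows from [5]. Generic linear perturbations of smooth strongly convex problems are studied in [9], and semicontinuity under linear perturbations in [15]. The recent paper [11] proves uniqueness of the objective vector for almost every weight. In convex geometry, the theorems of Ewald, Larman and Rogers [8] and of Zalgaller [21] exclude flat pieces for almost every projection. This corresponds to moving all objectives independently, with $mn$ parameters instead of $n$.

We show that the answer depends on the number of objectives. The table describes the stability that holds at almost every tilt, for every convex problem in every dimension. A number is the supremum of the valid Hölder exponents.

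| $m$ | $1$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|---|
| stability | $1$ (classical) | $1/2$ | $1/3$ | $1/7$ | continuity, no Hölder exponent | continuity can fail |

The positive results (Theorems 3.4 and 4.4) allow each objective to be replaced by any nearby convex function. The negative results (Theorem 5.4) use only the $C^{1,1}$ objectives and uniform tilts of [4].

The reason for the threshold is the following. The weakly efficient set is described by scalar problems whose values are $C^{1,1}$ in $m-1$ parameters. Outside a null set of tilts, a jump of the solution set forces one of these problems to have a *two-dimensional* set of minimizers. Two coordinates of the tilt then form a rank-zero critical value of a $C^{1,1}$ map $\mathbb R^{m-1}\to\mathbb R^2$. Such values are always negligible precisely when $m-1\le4$.

Section 2 contains the preliminaries. Section 3 estimates the measure of the ill-conditioned tilts and deduces the Hölder bounds. Section 4 deals with continuity, and Section 5 with sharpness.

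## 2 Notations and preliminaries

We write $B(x,r)$ for a closed Euclidean ball, $d_H$ for the Hausdorff distance and $|A|$ for Lebesgue outer measure. The unit simplex of $\mathbb R^m$ is $\Delta$, and $\mathbf e=(1,\dots,1)$. Throughout, $m\ge2$.

### 2.1 Parametric multiobjective problems

Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Let $\mathcal C$ be the set of continuous maps $X\to\mathbb R^m$ with convex components. For $h:X\to\mathbb R^m$, put $\|h\|_\infty=\max_i\sup_X|h_i|$, and let $\operatorname{lip}(h)$ be the largest Lipschitz modulus of the $h_i$.

For $f\in\mathcal C$, the weakly efficient set $WE(f)$ consists of the $x\in X$ such that no $y\in X$ satisfies $f_i(y)<f_i(x)$ for all $i$. It is nonempty and compact. By separation, $x\in WE(f)$ if and only if $x$ minimizes $\langle\lambda,f\rangle$ on $X$ for some $\lambda\in\Delta$. As in [4], set
$$f^p(x)=f(x)-\langle p,x\rangle\mathbf e,\qquad WE_f(p)=WE(f^p).$$
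The global condition number of [4] is
$$c^*(f)=\limsup_{p,q\to0,\ p\ne q}\frac{d_H(WE_f(p),WE_f(q))}{\|p-q\|}.$$
We use a Hölder version that is centred at the given problem and admits all convex perturbations.

**Definition 2.1.** For $0<\alpha\le1$, the *condition number of order $\alpha$* of $f\in\mathcal C$ is
$$c_\alpha(f)=\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-\alpha}\sup\{d_H(WE(g),WE(f)):\ g\in\mathcal C,\ \operatorname{lip}(g-f)\le\varepsilon\}.$$

### 2.2 A family of scalar problems

We smooth the scalarization of Pascoletti and Serafini [16] in the manner of Moreau [13] and Nesterov [14]. For $a\in\mathbb R^m$ let
$$\Phi(a)=\max_{\lambda\in\Delta}\left\{\langle\lambda,a\rangle-\tfrac12\|\lambda\|^2\right\}.$$
The unique maximizer is the projection of $a$ on $\Delta$, and it equals $\nabla\Phi(a)$. Thus $\Phi$ is convex and componentwise nondecreasing, its gradient is $1$-Lipschitz, and $\Phi(a+t\mathbf e)=\Phi(a)+t$.

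For $g\in\mathcal C$, $\mu\in\mathbf e^\perp\cong\mathbb R^{m-1}$ and a nonempty compact convex $Y\subset X$, define
$$F^g_\mu(x)=\Phi(g(x)+\mu),\qquad V^g_Y(\mu)=\min_YF^g_\mu .$$
The function $F^g_\mu(x)$ is jointly convex in $(\mu,x)$, and
$$F^{g^p}_\mu=F^g_\mu-\langle p,\cdot\rangle,\qquad |F^g_\mu(x)-F^{\tilde g}_\mu(x)|\le\max_i|g_i(x)-\tilde g_i(x)|.\tag{1}$$

**Lemma 2.2.**

(i) *Every minimizer of $F^g_\mu$ on $X$ belongs to $WE(g)$. Every $x\in WE(g)$ minimizes some $F^g_\mu$ with $\|\mu\|\le1+\|g(x)\|$.*

(ii) *$V^g_Y$ is convex and has a $1$-Lipschitz gradient.*

(iii) *If $y$ minimizes $F^g_\mu$ on $Y$, then $F^g_{\mu'}(y)\le V^g_Y(\mu')+\frac12\|\mu'-\mu\|^2$ for all $\mu'$.*

*Proof.* (i) The first claim holds because $\Phi$ strictly decreases when all its arguments do. For the second, let $x$ minimize $\langle\lambda,g\rangle$ with $\lambda\in\Delta$, and let $\mu$ be the projection of $\lambda-g(x)$ on $\mathbf e^\perp$. Then $\nabla\Phi(g(x)+\mu)=\lambda$, so for all $y\in X$
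$$F^g_\mu(y)\ge\langle\lambda,g(y)+\mu\rangle-\tfrac12\|\lambda\|^2\ge F^g_\mu(x).$$

(ii) Joint convexity makes $V^g_Y$ convex. Moreover $V^g_Y-\frac12\|\cdot\|^2$ is concave, being a minimum of concave functions. Together these facts give the claim.

(iii) The differentiable function $G(\mu')=F^g_{\mu'}(y)-V^g_Y(\mu')$ attains its minimum $0$ at $\mu$, and $G-\frac12\|\cdot-\mu\|^2$ is concave. ∎

## 3 Condition number: at most four objectives

Fix $f\in\mathcal C$ and $R\ge1$ with $X\subset B(0,R)$. In this section $c,C$ denote positive constants depending only on $m,n,R,\|f\|_\infty$. For $0<\ell\le1$ and $\xi\in\ell\mathbb Z^n$, let
$$K_\xi(t)=\xi+[-t\ell,t\ell]^n,\qquad Y_\xi=X\cap K_\xi(20).$$

**Definition 3.1.** Let $0<\delta\le\ell^2$. A tilt $p\in B(0,R)$ belongs to the *ill-conditioned set* $I(\delta,\ell)$ if there are $g\in\mathcal C$ and $\xi\in\ell\mathbb Z^n$ such that

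- $|g_i-f^p_i|\le\delta$ on $Y_\xi$ for all $i$;
- one of the sets $WE(g)$, $WE(f^p)$ meets $K_\xi(1/2)$, and the other is disjoint from $K_\xi(20)$.

Put $L=21\sqrt n$. For $p\in B(0,R)\setminus I(\delta,\ell)$ and $g\in\mathcal C$ we have
$$\min\{\|g-f^p\|_\infty,\ L\ell\operatorname{lip}(g-f^p)\}\le\delta\ \Longrightarrow\ d_H(WE(g),WE(f^p))\le L\ell.\tag{2}$$
Indeed, suppose that a point $x$ of one solution set is at distance greater than $L\ell$ from the other. Choose $\xi$ with $x\in K_\xi(1/2)$, so that $K_\xi(20)\subset B(x,L\ell)$. If the minimum in (2) is its second term, add a constant vector to $g$ so that $g(x)=f^p(x)$. In both cases Definition 3.1 is satisfied, a contradiction.

We first count the places where a single convex function is almost affine. The use of the proximal map for this purpose goes back to Minty; compare [2].

Let $F:X\to\mathbb R$ be continuous and convex, let $0<r\le\ell$, and let $j\in\{0,2\}$. Denote by $P^j_\xi(F,r)$ the set of $p\in B(0,R)$ for which there is a $j$-dimensional closed disc $T\subset X\cap K_\xi(19)$ of radius $\ell$ such that
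$$F(y)-\langle p,y\rangle\le\min_{Y_\xi}\,(F-\langle p,\cdot\rangle)+7r^2\qquad\text{for all }y\in T.\tag{3}$$
A $0$-dimensional disc is a point.

**Lemma 3.2.** *Let $h=r^2/\ell$. Each $P^j_\xi(F,r)$ can be covered by $N_\xi$ balls of radius $h$, where $\sum_\xi N_\xi\le C\ell^{-j}h^{j-n}$.*

*Proof.* Put $\tau=256h/\ell$ and
$$J(w)=\operatorname*{argmin}_{y\in X}\left\{F(y)+\tfrac\tau2\|y-w\|^2\right\}.$$
This proximal map is $1$-Lipschitz and is the gradient of a convex function [13]. Hence $DJ$ is symmetric and positive semidefinite almost everywhere.

Let $\xi,p,T$ be as in (3). We claim that
$$\|J(y+p/\tau)-y\|\le\ell/4\qquad\text{for }y\in T.\tag{4}$$
The point $J(y+p/\tau)$ minimizes $F-\langle p,\cdot\rangle+\frac\tau2\|\cdot-y\|^2$ on $X$. A point of $X$ at distance $\ell/4$ from $y$ lies in $Y_\xi$, and its quadratic term is $8r^2$. By (3) its value exceeds the value at $y$, so convexity gives (4).

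Let $y_0$ be the centre of $T$ and put $w_0=y_0+p/\tau$. If $v$ is a unit vector parallel to $T$ and $\|b\|\le\ell/4$, then (4) gives
$$\langle J(w_0+b+\ell v)-J(w_0+b-\ell v),v\rangle\ge\ell .$$
Integrating over such $b\perp v$, we get $\int_{B(w_0,2\ell)}\langle DJ\,v,v\rangle\ge c\ell^n$. Let $\bar J(w)$ be the average of $J$ over $B(w,3\ell)$. It follows that, for $w\in B(w_0,\ell)$, the positive semidefinite matrix $D\bar J(w)$ has at least $j$ eigenvalues not smaller than $c$.

The $C^1$ map $w\mapsto\bar J(w)+\tau w$ is strongly monotone, hence injective. On $B(w_0,\ell)$ its Jacobian is at least $c\tau^{n-j}$ and its values lie in $B(0,C)$. By comparing volumes, a family of points $w_0$ with mutual distances greater than $2\ell$ has at most
$$C\tau^{j-n}\ell^{-n}\le C\ell^{-j}h^{j-n}$$
members. Take a maximal such family.

If two choices $(\xi,p,T)$ and $(\xi',p',T')$ give $\|w_0-w_0'\|\le2\ell$, then $\|y_0-y_0'\|\le3\ell$ by (4). Hence $\|\xi-\xi'\|\le C\ell$ and $\|p-p'\|\le5\tau\ell\le Ch$. Each member of the maximal family therefore accounts for at most $C$ indices $\xi$ and at most $C$ balls. ∎

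The next proposition is the main estimate.

**Proposition 3.3.** *Let $\mathcal R$ be the set of numbers $r=2^{-i}\ell$, $i=0,1,\dots$, with $r\ge\sqrt\delta$. Then $I(\delta,\ell)=\bigcup_{r\in\mathcal R}I_r$, where*
$$|I_r|\le C\,\delta\,\ell^{-4}\,r^{3-m}.\tag{5}$$
*Moreover, there is a constant $C_0$, independent of $\delta,\ell,r$, such that for $r<\ell$*
$$I_r\subset E(r):=\bigcup_\xi\ \bigcup_{\|\mu\|\le C_0}P^2_\xi(F^f_\mu,r).\tag{6}$$

*Proof.* Let $p,g,\xi$ be as in Definition 3.1 and write $Y=Y_\xi$. Name the maps $f^p$ and $g$ as $g^0,g^1$, in the order for which there is $x\in WE(g^0)\cap K_\xi(1/2)$ while $WE(g^1)\cap K_\xi(20)=\emptyset$.

By Lemma 2.2(i), $x$ minimizes some $F^{g^0}_{\mu_0}$ with $\|\mu_0\|\le C$. Since local minimizers of convex functions are global, the same lemma shows that
$$\text{for every }\mu,\text{ all minimizers of }F^{g^1}_\mu\text{ on }Y\text{ lie on }\partial K_\xi(20).\tag{7}$$

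*Step 1: comparing two slices.* Let $y^1$ minimize $F^{g^1}_{\mu_0}$ on $Y$. By (7) there is a signed coordinate vector $v$ with $\langle v,y^1-\xi\rangle=20\ell$. Put
$$Y(t)=\{y\in Y:\langle v,y-\xi\rangle=t\ell\}.$$
The slices $Y(1)$ and $Y(2)$ meet the segment $[x,y^1]$. For any $\tilde g\in\mathcal C$ we can therefore define
$$D^{\tilde g}(\mu)=V^{\tilde g}_{Y(2)}(\mu)-V^{\tilde g}_{Y(1)}(\mu).$$
The function $t\mapsto V^{\tilde g}_{Y(t)}(\mu)$ is convex on its domain. For $(g^0,\mu_0)$ it has a minimum at some $t\le1/2$, and for $(g^1,\mu_0)$ at $t=20$. Thus
$$D^{g^1}(\mu_0)\le0\le D^{g^0}(\mu_0).\tag{8}$$
Let $\varrho\in[0,+\infty]$ be the distance from $\mu_0$ to the zero set of $D^{g^1}$. By continuity,
$$D^{g^1}(\mu)\le0\quad\text{whenever }\|\mu-\mu_0\|\le\varrho.\tag{9}$$

*Step 2: a zero produces a disc.* Suppose that $\varrho<+\infty$, and let $\mu_1$ be a zero of $D^{g^1}$ at distance $\varrho$ from $\mu_0$. The convex function $t\mapsto V^{g^1}_{Y(t)}(\mu_1)$ has equal values at $1$ and $2$. Hence $F^{g^1}_{\mu_1}$ has a minimizer $y^2$ on $Y$ with $\ell\le\langle v,y^2-\xi\rangle\le2\ell$. By (7), some *other* coordinate of $y^2-\xi$ equals $\pm20\ell$.

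Project the triangle $xy^1y^2$ on these two coordinates. The projection has area at least
$$\tfrac12\,(19.5^2-20.5\cdot2.5)\,\ell^2>160\,\ell^2$$
and perimeter at most $160\ell$, so its inradius exceeds $2\ell$. The triangle itself thus contains a disc of radius $2\ell$. Contracting by the factor $1/2$ towards $x$, we obtain a two-dimensional disc of radius $\ell$,
$$T\subset\operatorname{conv}\{x,y^1,y^2\}\cap K_\xi(19).$$

*Step 3: choosing the scale.* Let $r$ be the largest element of $\mathcal R$ not exceeding $\varrho$. If there is none, let $r=\min\mathcal R$. Assign $p$ to $I_r$. Fix a tiling of $\mathbf e^\perp$ by closed cubes of diameter $r$, and let $Q$ be a tile containing $\mu_0$, with centre $\mu_Q$.

If $r<\ell$, then $\varrho<2r$, so $\mu_0$ and $\mu_1$ are within $3r$ of $\mu_Q$. By Lemma 2.2(iii) and (1), each $y\in\{x,y^1,y^2\}$ satisfies
$$F^{f^p}_{\mu_Q}(y)-V^{f^p}_Y(\mu_Q)\le\tfrac92r^2+2\delta\le7r^2 .$$
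By convexity the same bound holds on $T$. Hence $p\in P^2_\xi(F^f_{\mu_Q},r)$, which proves (6). If $r=\ell$, the bound at $x$ alone gives $p\in P^0_\xi(F^f_{\mu_Q},r)$.

Suppose now that $r\le\varrho$. By (8) and (9), $\max_QD^{g^1}\le0\le\max_QD^{g^0}$. These two maxima differ by at most $2\delta$, and one of $g^0,g^1$ is $f^p$. Therefore
$$\Big|\max_{\mu\in Q}D^{f^p}(\mu)\Big|\le2\delta.\tag{10}$$
For fixed $Q,\xi,v$, condition (10) defines a closed set of tilts that does not depend on $g$. Since $D^{f^{p+sv}}=D^{f^p}-s\ell$, this set meets every line parallel to $v$ in an interval of length $4\delta/\ell$.

*Step 4: counting.* Fix $r$ and let $h=r^2/\ell$. At most $Cr^{1-m}$ tiles $Q$ occur. For each tile, Lemma 3.2 provides at most $C\ell^{-2}h^{2-n}$ pairs $(\xi,B)$, with $B$ a ball of radius $h$, that cover all pairs $(\xi,p)$ which occur. This includes the case $r=\ell$, where $h=\ell$. There are $2n$ choices of $v$.

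For given $Q,\xi,B,v$, the tilts in $B$ satisfying (10) have measure at most $C(\delta/\ell)h^{n-1}$. In the remaining case $r>\varrho$ we have $r=\min\mathcal R<2\sqrt\delta$. Then $h<4\delta/\ell$, and the whole ball $B$ obeys the same bound. Consequently
$$|I_r|\le C\,r^{1-m}\cdot\ell^{-2}h^{2-n}\cdot\frac\delta\ell\,h^{n-1}=C\,\delta\,\ell^{-4}r^{3-m}.\qquad∎$$

We can now prove the first main result. Set
$$\alpha_2=\tfrac12,\qquad\alpha_3=\tfrac13,\qquad\alpha_4=\tfrac17,\qquad\alpha_5=0 .$$

**Theorem 3.4.** *Let $m\in\{2,3,4\}$ and $f\in\mathcal C$. For almost every $p\in\mathbb R^n$ and every $0<\alpha<\alpha_m$ we have $c_\alpha(f^p)<+\infty$. More precisely, there is $M=M(f,p,\alpha)$ such that, for all $g\in\mathcal C$,*
$$d_H(WE(g),WE(f^p))\le M\min\left\{\operatorname{lip}(g-f^p)^{\alpha},\ \|g-f^p\|_\infty^{\alpha/(1+\alpha)}\right\}.$$

*Proof.* Summing (5) over $\mathcal R$ gives
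$$|I(\delta,\ell)|\le C\cdot\begin{cases}\delta\,\ell^{-3},&m=2,\\ \delta\,\ell^{-4}\log(2\ell^2/\delta),&m=3,\\ \delta^{1/2}\ell^{-4},&m=4.\end{cases}\tag{11}$$
Let $\gamma=1+1/\alpha$, which exceeds $3$, $4$, $8$ in the three cases. With $\ell_\nu=2^{-\nu}$, the series $\sum_\nu|I(\ell_\nu^\gamma,\ell_\nu)|$ converges. By the Borel–Cantelli lemma, almost every $p\in B(0,R)$ lies in only finitely many of these sets.

For such $p$ and all large $\nu$, (2) shows that $d_H(WE(g),WE(f^p))\le L\ell_\nu$ whenever
$$\|g-f^p\|_\infty\le\ell_\nu^{\gamma}\qquad\text{or}\qquad L\operatorname{lip}(g-f^p)\le\ell_\nu^{1/\alpha}.$$
This proves the estimate for small perturbations. For the others it follows from $d_H\le\operatorname{diam}X$. Finally, let $R\to\infty$ and $\alpha\uparrow\alpha_m$ along sequences. ∎

**Remark 3.5.** By (2), estimate (11) bounds the measure of the tilts lying within distance $\delta$ of a problem whose solution set differs by more than $L\ell$. The sum of the bounds (5) is dominated by the largest scale when $m=2$ and by the smallest when $m=4$. This is why the pattern $1,\frac12,\frac13$ continues with $\frac17$.

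## 4 Continuity: at most five objectives or six variables

For $m=5$ the bound (5) at the smallest scale does not tend to zero with $\delta$. We treat small scales by means of (6) and the following known case of Sard's theorem (cf. [3]), whose short proof we include.

**Lemma 4.1.** *Let $u:\mathbb R^k\to\mathbb R^j$ have a Lipschitz derivative, where $1\le k\le2j$, and let $A=\{Du=0\}$. Then $|u(A)|=0$.*

*Proof.* A cube of side $s\le1$ that meets $A$ has an image of measure $O(s^{2j})=O(s^k)$. Hence null subsets of $A$ have null images. At a density point $\mu$ of $A$ we have $d(\mu',A)=o(\|\mu'-\mu\|)$, and so $\|Du(\mu')\|=o(\|\mu'-\mu\|)$. Thus $|u(B(\mu,s))|=o(s^k)$. By Vitali's covering lemma, the density points also have a null image. ∎

For $j\ge1$, let $\mathcal T_j(f)$ be the set of $p$ such that, for some $\mu$, the set of minimizers of $F^{f^p}_\mu$ on $X$ has dimension at least $j$.

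**Proposition 4.2.** *If $m\le2j+1$ or $n\le3j$, then $|\mathcal T_j(f)|=0$.*

*Proof. Step 1: the case $m\le2j+1$.* A convex set of dimension at least $j$ has a projection with nonempty interior on some $j$ coordinates. Write $x=(x',x'')$ and $p=(p',p'')$ accordingly. The projection contains points $a_0$ and $a_l=a_0+\eta e_l$, $l=1,\dots,j$, with $a_0$ and $\eta>0$ rational. There are countably many such choices. Fix one, and put $X_l=\{x\in X:x'=a_l\}$.

It suffices to show that the set of $p$ satisfying
$$V^{f^p}_{X_l}(\mu)=V^{f^p}_X(\mu),\qquad l=0,\dots,j,\tag{12}$$
for some $\mu$ is null. This set is a projection of a closed set, so it is measurable. Fix $p''$, let $g=f^{(0,p'')}$, and define
$$u_l=\eta^{-1}\big(V^g_{X_l}-V^g_{X_0}\big),\qquad l=1,\dots,j .$$
By Lemma 2.2(ii), $u:\mathbf e^\perp\to\mathbb R^j$ has a Lipschitz derivative.

Since $V^{f^p}_{X_l}\ge V^{f^p}_X$ everywhere, (12) forces the gradients of these functions to agree at $\mu$ as well. Also $V^{f^p}_{X_l}=V^g_{X_l}-\langle p',a_l\rangle$. Hence $u(\mu)=p'$ and $Du(\mu)=0$. Lemma 4.1 and Fubini's theorem complete this step.

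*Step 2: the case $n\le3j$.* Let $g=f^p$, and suppose that the set $S$ of minimizers of $F^g_\mu$ has dimension at least $j$. Take $x$ in the relative interior of $S$, and put $a=g(x)+\mu$ and $\lambda=\nabla\Phi(a)$. For $y\in X$ and $0<t\le1$,
$$\Phi(a)\le F^g_\mu(x+t(y-x))\le\Phi\big(a+t(g(y)-g(x))\big).$$
Differentiating at $t=0$ shows that $x$ minimizes $\langle\lambda,g\rangle$.

If $y\in S$ and $b=g(y)+\mu$, then $\Phi(b)\ge\langle\lambda,b\rangle-\frac12\|\lambda\|^2\ge\Phi(a)=\Phi(b)$. So $\lambda$ is also the maximizer for $b$. Whenever $\lambda_i>0$, the optimality conditions for this maximizer give
$$a_i=\Phi(a)+\lambda_i-\tfrac12\|\lambda\|^2=b_i .$$
Thus every $g_i$ with $\lambda_i>0$ is constant on $S$.

For these indices let $A_i=\{y\in X:g_i(y)<g_i(x)\}$. These convex sets have no common point. Let $W$ be the linear space parallel to $S$. We claim that the sets $A_i+W$ have no common point either. Suppose that $y+w_i\in A_i$ with $w_i\in W$. For small $t>0$ we have $x-\frac t{1-t}w_i\in S$, and therefore
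$$(1-t)x+ty=(1-t)\Big(x-\frac t{1-t}w_i\Big)+t(y+w_i)\in A_i$$
for each of these $i$, a contradiction.

The space $\mathbb R^n/W$ has dimension at most $2j$. By Helly's theorem, some $2j+1$ of the sets $A_i$, with repetitions allowed, have no common point. Let $\tilde f$ consist of the corresponding components of $f$. Then $x\in WE(\tilde f^p)$ and $\tilde f^p$ is constant on $S$, so $p\in\mathcal T_j(\tilde f)$. There are finitely many possible $\tilde f$, and Step 1 applies to each. ∎

**Remark 4.3.** Take $j=1$. If $m\le3$ or $n\le3$, then for almost every $p$ all $x\in WE_f(p)$ are strictly efficient: no $y\ne x$ satisfies $f^p(y)\le f^p(x)$ componentwise.

**Theorem 4.4.** *Let $m\le5$ or $n\le6$, and let $f\in\mathcal C$. For almost every $p\in\mathbb R^n$,*
$$d_H(WE(g),WE(f^p))\to0\qquad\text{as }g\in\mathcal C,\ \|g-f^p\|_\infty\to0 .$$
*In particular, $WE_f$ is continuous almost everywhere.*

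*Proof.* By (2), a tilt $p\in B(0,R)$ at which the conclusion fails belongs to $N_\ell=\bigcap_\delta I(\delta,\ell)$ for some $\ell=2^{-\nu}$. Fix $\ell$ and $0<r_0<\ell$. The sets $E(r)$ increase with $r$, so Proposition 3.3 gives, for every $\delta$,
$$|N_\ell\setminus E(r_0)|\le C\delta\ell^{-4}\sum_{r\in\mathcal R,\ r>r_0}r^{3-m}.$$
Letting $\delta\to0$ shows that $N_\ell\setminus E(r_0)$ is null. Hence almost every $p\in N_\ell$ belongs to $E(r)$ for all $r>0$.

For such $p$, let $r\to0$ in (3). Only finitely many $\xi$ occur, and the parameters $\mu$ and the discs $T$ range over compact sets. In the limit we obtain $\mu$, $\xi$ and a two-dimensional disc in $K_\xi(19)$ consisting of minimizers of $F^{f^p}_\mu$ on $Y_\xi$. These are local, and hence global, minimizers on $X$. Thus $p\in\mathcal T_2(f)$, which is null by Proposition 4.2. ∎

## 5 Sharpness of the results

We work in $\mathbb R^k\times\mathbb R^j$ with points $x=(s,t)$. Constants may now depend on the parameters of the construction.

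**Definition 5.1.** A vector $z\in\mathbb R^j$ is a *jump value of size $c$* of a differentiable function $\varphi$ if there is a ball $B(x,c)$ such that $\nabla_t\varphi(x)=z$ and $z$ is not an interior point of $\nabla_t\varphi(B(x,c))$.

**Lemma 5.2.** *Let $\varphi$ be convex, of class $C^{1,1}$, and equal to $\frac12\|x\|^2$ outside a bounded set. Let $m\ge k+1$ and $n\ge k+j$. There are a ball $X\subset\mathbb R^n$ centred at $0$ and a $C^{1,1}$ map $f\in\mathcal C$, with $WE_f(p)\subset\operatorname{int}X$ for $\|p\|\le1$, having the following property.*

*If $z$ is a jump value of size $c\le1$ and $q=(q',z,q''')\in\mathbb R^k\times\mathbb R^j\times\mathbb R^{n-k-j}$ with $\|q'\|,\|q'''\|\le1$, then there are $\tilde q$ arbitrarily near $q$ with $d_H(WE_f(q),WE_f(\tilde q))\ge c$.*

*Proof.* The centres $x$ in Definition 5.1 lie in a bounded set $A$, so the jump values are bounded too. Choose $v_1,\dots,v_m\in\mathbb R^k$ whose convex hull $\Sigma$ contains $\nabla_s\varphi(A)+B(0,1)$, and set
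$$f_i(s,t,y)=\varphi(s,t)-\langle v_i,s\rangle+\tfrac12\|y\|^2 .$$
Only a bounded set of tilts is involved. Take $X$ so large that, for these tilts, its interior contains all unconstrained minimizers of all weighted sums. Then
$$WE_f(q',q'',q''')=\{(x,q'''):\ \nabla_s\varphi(x)-q'\in\Sigma,\ \nabla_t\varphi(x)=q''\}.$$
If $B(x,c)$ is as in Definition 5.1, then $(x,q''')\in WE_f(q)$. It remains to take $\tilde q=(q',\tilde z,q''')$ with $\tilde z\notin\nabla_t\varphi(B(x,c))$ close to $z$. ∎

We next construct functions with many jump values. The map $u$ below follows the constructions of Whitney [19] and Kaufman [10]. The additional task is to realize it as a partial gradient of a convex function without filling the holes in its range.

**Lemma 5.3.** *Let $k\ge1$, and assume one of the following:*

(i) *$j=1$ and $b=1$;*

(ii) *$j=2$, $0\le b<2$ and $b>2-k/2$.*

*Then there are a convex $C^2$ function $\varphi$, equal to $\frac12\|x\|^2$ outside $B(0,1)$, a number $c>0$, and a compact set $Z\subset B(0,1)$ of jump values of size $c$, such that*
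$$|Z+B(0,\eta)|\ge c\,\eta^b\qquad\text{for }0<\eta\le1.\tag{13}$$
*The balls of Definition 5.1 can be taken inside $B(0,1)$, and $\|D^2\varphi\|\le\Lambda$, where $\Lambda$ depends only on $k$.*

*Proof.* Put $T=\sqrt k+3$. Fix a radial convex $C^2$ function $\beta$ that is constant on $B(0,T-2)$, has positive definite Hessian outside that ball, and equals $\frac12\|x\|^2$ outside $B(0,T)$. In case (i), take $\varphi(x)=T^{-2}\beta(Tx)$ and $Z=\{0\}$.

In case (ii), put $d=1-b/2$, $N=2^k$, $\theta=N^{-1/d}$ and $\sigma=\sqrt\theta$. Then $N\theta\le1$ and $\theta<1/16$. Choose $0<\rho<1/2$ with $\sigma<\rho^2$.

*Step 1: a Cantor set of values.* The interval of level $0$ is $[0,2]$. Inside each interval of level $l-1$ place $N$ closed intervals of level $l$, of length
$$L_l=\theta^l\,\frac{l+2}{l+1},$$
leaving $N+1$ equal gaps, including one at each end. These gaps have length at least $c\theta^l/l^2$. Let $\Gamma$ be the resulting Cantor set. Right endpoints of the intervals do not belong to $\Gamma$, but they accumulate at each of its points. Moreover,
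$$\text{a left endpoint of level }l\text{ is at distance}\ \ge c\theta^l/(l+1)^2\ \text{from all right endpoints.}\tag{14}$$
If $L_l\le\eta/2<L_{l-1}$, then $\Gamma^2+B(0,\eta)$ contains all products of two intervals of level $l$. Its area is therefore at least $(N\theta)^{2l}=\theta^{lb}\ge c\eta^b$.

*Step 2: a map attaining these values.* Consider words $\omega$ in $N$ letters. Write $|\omega|$ for the length of $\omega$, and $\omega^-$ for $\omega$ without its last letter. If $|\omega|=\nu$, the letters in odd positions select an interval of level $\lceil\nu/2\rceil$, and those in even positions select one of level $\lfloor\nu/2\rfloor$. Let $z_\omega\in\mathbb R^2$ be the pair of their left endpoints. Then $z_\emptyset=0$ and $\|z_\omega-z_{\omega^-}\|\le C\sigma^\nu$. The points $z_\omega$ and $z_{\omega^-}$ share one coordinate, which is a left endpoint of level $\lfloor\nu/2\rfloor$.

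Let $Q_\emptyset=[-1,1]^k$. Divide each cube $Q_\omega$ into $N$ cubes of half its side. Its children are the cubes of side $2\rho^{|\omega|+1}$ concentric with these. For $\omega\ne\emptyset$, choose a smooth $\chi_\omega:\mathbb R^k\to[0,1]$ equal to $1$ on $Q_\omega$ and supported in the interior of the corresponding half-side cube of $Q_{\omega^-}$. Take all the $\chi_\omega$ to be rescaled translates of one function. With $\kappa>0$ to be fixed, define
$$u=\sum_{\omega\neq\emptyset}(z_\omega-z_{\omega^-})\chi_\omega,\qquad w=\kappa\sum_{\omega\ne\emptyset}(\sigma/\rho)^{2|\omega|}\chi_\omega(1-\chi_\omega).$$
Terms of equal length $\nu$ have disjoint supports and $C^2$ norms $O((\sigma/\rho^2)^\nu)$. Hence $u$ and $w$ are $C^2$, with compact support.

At each $s\in\mathbb R^k$ one of two alternatives holds.

(A) The point $s$ lies in an infinite nested sequence of cubes. Then $u(s)\in\Gamma^2$, $Du(s)=0$ and $w(s)=0$. Every point of $\Gamma^2$ arises in this way.

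(B) For some word $\omega$ of length $\nu\ge1$, the cutoffs of the nonempty proper prefixes of $\omega$ equal $1$ at $s$, and all other cutoffs, except possibly $\chi_\omega$, vanish at $s$. Then
$$u(s)\in[z_{\omega^-},z_\omega],\qquad w(s)=\kappa(\sigma/\rho)^{2\nu}\chi_\omega(s)(1-\chi_\omega(s)).$$

*Step 3: holes and convexity.* Let
$$\varphi_0(s,t)=M\|s\|^2+\langle u(s),t\rangle+w(s)\|t\|^2,\qquad\text{so that}\qquad\nabla_t\varphi_0=u(s)+2w(s)t .$$
We claim that, for small $\kappa$ and $\|t\|\le1$, this partial gradient never equals a pair of right endpoints. In case (A) it lies in $\Gamma^2$. In case (B), by (14), one coordinate of $u(s)$ is at distance at least $c\sigma^\nu/\nu^2$ from all right endpoints, whereas
$$\|2w(s)t\|\le\kappa\,\sigma^\nu(\sigma/\rho^2)^\nu .$$
Since $\sigma<\rho^2$, a single small $\kappa$ works for all $\nu$. Fix it. Every point of $\Gamma^2$ is then a jump value of $\varphi_0$ of size $1$, with a ball $B((s,0),1)\subset B(0,T-2)$.

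A nonnegative function $\chi$ on $\mathbb R^k$ with $H$-Lipschitz gradient satisfies $\|\nabla\chi\|^2\le2H\chi$. Applied to $\chi_\omega$ and $1-\chi_\omega$, this gives $\|\nabla\chi_\omega\|^2\le C\rho^{-2|\omega|}\chi_\omega(1-\chi_\omega)$. Hence $\|Du\|^2\le Cw$, by (A) and (B). Applied to $w$, it gives $\|\nabla w\|^2\le Cw$. For $\|t\|\le T$, the second derivative of $\varphi_0$ in a direction $(s',t')$ is therefore at least
$$(2M-C)\|s'\|^2-C\sqrt w\,\|s'\|\|t'\|+2w\|t'\|^2 .$$
This is nonnegative if $M$ is large.

*Step 4: gluing.* Let $\zeta$ be smooth, equal to $1$ on $B(0,T-1)$ and supported in $B(0,T)$. Put $\varphi_1=\beta+\varepsilon\zeta\varphi_0$. This function is convex on $B(0,T-1)$. On the annulus $T-1\le\|x\|\le T$ the Hessian of $\beta$ is uniformly positive definite. So, for small $\varepsilon>0$, $\varphi_1$ is convex everywhere and $\|D^2\varphi_1\|\le\sup\|D^2\beta\|+1$. On $B(0,T-2)$ we have $\nabla_t\varphi_1=\varepsilon\nabla_t\varphi_0$. Thus $\varphi(x)=T^{-2}\varphi_1(Tx)$ and $Z=(\varepsilon/T)\Gamma^2$ have the required properties. ∎

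**Theorem 5.4.** *In each case below there are a ball $X\subset\mathbb R^n$ centred at $0$ and a $C^{1,1}$ map $f\in\mathcal C$, with $WE_f(p)\subset\operatorname{int}X$ for $\|p\|\le1$, having the stated property.*

(a) *Let $m\in\{2,3\}$ and $n\ge m$, or let $m\in\{4,5\}$ and $n\ge m+1$. For every $p\in B(0,1)$ and every $\alpha>\alpha_m$,*
$$\limsup_{q\to p}\frac{d_H(WE_f(q),WE_f(p))}{\|q-p\|^\alpha}=+\infty .$$
*In particular, $c^*(f^p)=+\infty$, and $c_\alpha(f^p)=+\infty$ for $\alpha_m<\alpha\le1$.*

(b) *Let $m\ge6$ and $n\ge7$. The map $WE_f$ is discontinuous at almost every $p\in B(0,1)$.*

*Proof. Step 1: a random layer.* Let $U\subset\mathbb R^k$ be an open cube, and let $\varphi,Z,b,c$ be as in Lemma 5.3. For small $\ell\le1$, choose at least $c_U\ell^{-k}$ disjoint balls $B(s_i,\ell)\subset U$. Choose independent points $t_i$, uniformly distributed in $[0,5\ell]^j$. Let $\mathcal A$ consist of the points $a=(s_i,t)$ with $t\in t_i+5\ell\mathbb Z^j$ and $\|t\|\le3$. The balls $B(a,\ell)$ are disjoint. With $\psi=\varphi-\frac12\|\cdot\|^2$, define the *layer*
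$$\Psi(x)=\sum_{a\in\mathcal A}\ell^2\,\psi\big((x-a)/\ell\big).$$
On $B(a,\ell)$ the gradient of $\frac12\|x\|^2+\Psi$ is $a+\ell\nabla\varphi((x-a)/\ell)$. Hence the compact set
$$W=\bigcup_{(s,t)\in\mathcal A}(t+\ell Z)$$
consists of jump values of size $c\ell$ of this function.

Fix $y\in B(0,1)\subset\mathbb R^j$ and $0<\eta\le1$. For each $i$, the sets $t+\ell Z$ associated with $s_i$ come within $\eta\ell$ of $y$ with probability $5^{-j}|Z+B(0,\eta)|$. By independence and (13),
$$\mathbb P\big(d(y,W)>\eta\ell\big)\le\exp(-c'\eta^b\ell^{-k}),\tag{15}$$
where $c'>0$ does not depend on $y,\eta,\ell$.

*Step 2: adding the layers.* Take disjoint open cubes $U_\nu$ in the unit ball of $\mathbb R^k$, and a layer $\Psi_\nu$ over each, with scales $\ell_\nu\to0$. The layers have disjoint supports. The partial sums of
$$\varphi_\infty=\tfrac12\|x\|^2+\sum_\nu\Psi_\nu$$
converge uniformly, and their Hessians lie between $0$ and $\Lambda I$. Thus $\varphi_\infty$ is convex and $C^{1,1}$, and it retains the jump values $W_\nu$ of every layer. We obtain $f$ from $\varphi_\infty$ by Lemma 5.2. It remains to choose the layers.

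*Step 3: proof of (a).* Let $k=m-1$, and let $a_\nu$ decrease strictly to $\alpha_m$. Use case (i) of Lemma 5.3 if $m\le3$, and case (ii) otherwise. The infimum of $b/(b+k)$ over the admissible $b>0$ is $1/2$, $1/3$, $1/7$, $0$ for $m=2,3,4,5$. For the $\nu$-th layer we can therefore choose $b>0$ and $0<\gamma<k/b$ with $(1+\gamma)a_\nu>1$.

Apply (15) with $\eta=\ell^\gamma$ to the points of an $\ell^{1+\gamma}$-net of the unit ball. Their number is polynomial in $1/\ell$, while each failure probability is at most $\exp(-c'\ell^{\gamma b-k})$. So for all small $\ell$ there is a layer with
$$d(y,W_\nu)\le2\ell^{1+\gamma}\qquad\text{for all }\|y\|\le1 .$$
Choose $\ell=\ell_\nu$ so small that also $3\ell\le1/\nu$ and $c\ell/2\ge\nu\,(3\ell^{1+\gamma})^{a_\nu}$.

Let $p\in B(0,1)$. By Lemma 5.2 there are two tilts within $3\ell^{1+\gamma}$ of $p$ whose solution sets are at distance at least $c\ell$. By the triangle inequality, one of them, say $q_\nu$, satisfies
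$$d_H(WE_f(q_\nu),WE_f(p))\ge c\ell/2\ge\nu\,\|q_\nu-p\|^{a_\nu}.$$
Here $0<\|q_\nu-p\|\le1/\nu$, and $a_\nu<\alpha$ for large $\nu$. This proves (a).

*Step 4: proof of (b).* Take $k=5$, $j=2$ and $b=0$, which Lemma 5.3 allows. Letting $\eta\to0$ in (15) gives $\mathbb P(y\notin W)\le\exp(-c'\ell^{-5})$. By Fubini's theorem, the $\nu$-th layer can be chosen with $|B(0,1)\setminus W_\nu|\le1/\nu$. Almost every point of the unit disc is then a jump value of $\varphi_\infty$, and Lemma 5.2 gives the assertion. ∎

## 6 Conclusions

Theorems 4.4 and 5.4(b) settle the qualitative question for all $m$ and $n$. Every convex problem is stable at almost every uniform tilt if and only if $m\le5$ or $n\le6$. Theorems 3.4 and 5.4(a) identify the critical Hölder exponents that take the place of Alexandrov's theorem [1].

The results also bear on the problem of general perturbations raised in [4]. In the worst case over convex objectives, arbitrary convex perturbations and uniform tilts have the same generic exponents and the same continuity threshold.

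Three finer points are not decided here: the behaviour at the endpoint $\alpha=\alpha_m$, the best modulus of continuity for five objectives, and the optimal exponents in the dimensions $n\le5$ not covered by Theorem 5.4(a).
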